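\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithm2e}
\usepackage[numbers, compress]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\begin{center}
{\Large Aggregating Experts under Unbounded Quadratic Loss\\[1mm]
at the Cost of the $2\ln N$ Largest Losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
We study prediction with expert advice in a real Hilbert space $\mathbb{H}$ when nothing is known about the size of the losses. In round $t=1,\dots,T$ a player sees the predictions $\gamma_t^1,\dots,\gamma_t^N\in\mathbb{H}$ of $N\geq 2$ experts, announces a prediction $\overline{\gamma}_t$, and then observes an outcome $\omega_t\in\mathbb{H}$. With $\ell_t(\gamma)=\|\omega_t-\gamma\|^2$, the player loses $h_t=\ell_t(\overline{\gamma}_t)$ and expert $n$ loses $l_t^n=\ell_t(\gamma_t^n)$. The regret is $R_T=\sum_t h_t-\min_n L_T^n$, where $L_T^n=\sum_t l_t^n$. We put $M_t=\max_n l_t^n$, $\mathbf{M}=(M_1,\dots,M_T)$ and $M=\max_t M_t$. The setting covers regression ($\mathbb{H}=\mathbb{R}$) and the forecasting of square-integrable densities.

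If a bound $M\leq B^2$ is given in advance, exponential weights achieve $R_T\leq 2B^2\ln N$ \cite{cesa2006}; see \cite{haussler1998,vovk1998} for lower bounds in bounded games. Korotin, V'yugin and Burnaev \cite{korotin2020} dispensed with $B$ and proved $R_T\leq(8\ln N+4)M$. Bounds of the same order can be derived from range-adaptive second-order methods such as \cite{derooij2014,mhammedi2019}. Gerchinovitz \cite{gerchinovitz2013} and Mayo, Hadiji and van Erven \cite{mayo2022} adapt instead to the size of the outcomes; for $N$ experts their learning rate gives the leading term $8\max_t\|\omega_t\|^2\ln N$. In these bounds a single large round is paid for about $\ln N$ times. The recent papers \cite{moulin2025,shibukawa2026} avoid the maximal loss for a different criterion, the pseudo-regret under moment assumptions.

We show that on every sequence it suffices to pay \emph{once} for each of the $2\ln N$ largest rounds, up to an additive $O(M)$. For nonnegative $\mathbf{a}=(a_1,\dots,a_T)$, let $a_{(1)}\geq a_{(2)}\geq\dots$ be its entries in decreasing order, followed by zeros. For real $\kappa>0$ the sum of the $\kappa$ largest entries is
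\begin{equation}\label{top}
S_\kappa(\mathbf{a})=\sum_{s\leq\lfloor\kappa\rfloor}a_{(s)}+(\kappa-\lfloor\kappa\rfloor)a_{(\lceil\kappa\rceil)}
=\min_{b\geq0}\Big\{\kappa b+\sum_t(a_t-b)_+\Big\},
\end{equation}
with the minimum attained at $b=a_{(\lceil\kappa\rceil)}$. Theorem~\ref{main} states that
\[
R_T\leq S_{2\ln N}(\mathbf{M})+7M .
\]
The right side is at most $(2\ln N+7)M$, which improves on \cite{korotin2020} for every $N\geq2$ and has the same leading constant as when $B$ is known. It can also be smaller by a factor of order $\ln N$: if $M_t\leq M/\ln N$ in all rounds but one, it is at most $10M$. Theorem~\ref{lower} shows that the factor $2$ in $2\ln N$ is optimal, that an additive multiple of $M$ is unavoidable, and that the order of the bound is right for every $\mathbf{M}$. We do not claim that $7$ is the best constant. Finally, Theorem~\ref{centres} lowers the leading constant in the outcome-based bounds from $8$ to $2$, and replaces the worst expert by the median one at the cost of a constant factor.

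To describe the algorithm, set $k=2\ln N$, $d=\lceil\log_2(k+1)\rceil$, $J=\lceil k/8\rceil$, $\pi_0=\frac38$ and $\pi_j=\frac12\cdot5^{1-j}$ for $1\leq j\leq J$, so that $\sum_j\pi_j<1$. Let $U_t=\max_{s<t}M_s$, with $U_1=0$. For each \emph{level} $i\in\mathbb{Z}$ define
\begin{gather*}
u_{i,t}=\min(2^i,U_t),\qquad m_{i,t}=\min(M_t,u_{i,t}),\\
\theta_{i,t}=m_{i,t}/M_t,\qquad L_{i,t}^n=\textstyle\sum_{s\leq t}\theta_{i,s}l_s^n,
\end{gather*}
where $0/0=0$. Let $\tau_i$ be the first round in which $U_t>2^{i-1}$.

\begin{algorithm}[!htb]
\small
\SetKwInOut{Input}{Parameters}
\Input{number of experts $N$.}
\For{$t=1,2,\dots$}{
  Receive $\gamma_t^1,\dots,\gamma_t^N$\;
  \eIf{$U_t=0$}{$\overline{\gamma}_t\leftarrow\gamma_t^1$\;}{
    $I_t\leftarrow\lceil\log_2U_t\rceil$; $y_{I_t-d-1,t}\leftarrow\gamma_t^1$\;
    \For{$i=I_t-d,\dots,I_t$}{
      $y_{i,t}^0\leftarrow y_{i-1,t}$\;
      \For{$j=1,\dots,J$}{
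        $b_{i,t}^j\leftarrow\min\big\{b\geq2^{i-1}:\sum_{s<t}(m_{i,s}-b)_+\leq4j\cdot2^i\big\}$\;
        $y_{i,t}^j\leftarrow$ the mean of $\gamma_t^1,\dots,\gamma_t^N$ with weights proportional to $\exp\big(-L_{i,t-1}^n/(2b_{i,t}^j)\big)$\;
      }
      $y_{i,t}\leftarrow$ the mean of $y_{i,t}^0,\dots,y_{i,t}^J$ with weights proportional to $\pi_j\exp\big(-\sum_{s=\tau_i}^{t-1}\theta_{i,s}\ell_s(y_{i,s}^j)/(2u_{i,t})\big)$\;
    }
    $\overline{\gamma}_t\leftarrow y_{I_t,t}$\;
  }
  Predict $\overline{\gamma}_t$ and observe $\omega_t$\;
}
\caption{exponential weights on nested rescalings of the losses.}
\label{alg}
\end{algorithm}

Call the levels $I_t-d,\dots,I_t$ \emph{active} in round $t$. Since $I_t$ never decreases, a level $i$ that is active in round $t$ has been active ever since round $\tau_i$, so the algorithm is well defined. Level $i$ scales the losses down to at most $2^i$ and looks for the minimizer $b$ of \eqref{top} in $[2^{i-1},2^i]$. Its $j$-th forecaster raises its threshold only when the total excess over the threshold would pass $4j\cdot2^i$. The level then merges these forecasters with the output of the level below. A round requires $(d+1)(J+1)$ weighted means, and $T$ is not used.

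Rescaling to the largest range seen so far is Cutkosky's device \cite{cutkosky2019}, also used in \cite{mhammedi2019,mayo2022}, and merging over a grid of parameters is standard. Two further observations give the exact leading term. Nested rescalings have telescoping costs, so a large round is charged once rather than once per level. Also, exceeding the range of exp-concavity causes only a \emph{cubic} error, which leaves enough slack to pay for the search over $j$.

\begin{theorem}\label{main}
For every $T$ and all predictions and outcomes, Algorithm~\ref{alg} has regret $R_T\leq S_{2\ln N}(\mathbf{M})+7M$. Equivalently, for all $b\geq0$ simultaneously,
\[
R_T\leq2b\ln N+\sum_{t=1}^T(M_t-b)_++7M .
\]
\end{theorem}
\begin{proof}
Every point computed in round $t$ is a convex combination of the experts' predictions, so its loss is at most $M_t$. For a probability vector $w$, a real vector $x$ and $b>0$, write $\mix_b(w,x)=-2b\ln\sum_nw_ne^{-x_n/(2b)}$.

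\emph{Step 1: one round.} Let $\theta\geq0$, and let finitely many points $y_n\in\mathbb{H}$ satisfy $x_n:=\theta\|\omega-y_n\|^2\leq m\leq2b$. We claim that
\begin{equation}\label{cubic}
\theta\Big\|\omega-\sum_nw_ny_n\Big\|^2\leq\mix_b(w,x)+\frac{(m-b)_+^3}{12b^2}.
\end{equation}
By homogeneity we may take $b=1$. Put $z_n=\sqrt{x_n}$, $\bar z=\sum_nw_nz_n$ and $g(z)=e^{-z^2/2}$. By the triangle inequality the left side of \eqref{cubic} is at most $\bar z^2$. It therefore suffices to bound
\[
\Delta=\bar z^2-\mix_1(w,x)=2\ln\frac{\sum_nw_ng(z_n)}{g(\bar z)} .
\]
The function $g$ is concave on $[0,1]$ and convex on $[1,\infty)$. If $m\leq1$, Jensen's inequality gives $\Delta\leq0$. Otherwise let $\rho=\sqrt m\in(1,\sqrt2]$. Let $\hat g$ equal $g$ on $[0,1]$ and follow the tangent to $g$ at $1$ afterwards. Then $\hat g$ is concave and $\hat g\leq g$. We have $g''(1)=0$ and $g'''(z)=(3z-z^3)g(z)\leq2e^{-1/2}$ for $z\geq1$. By Taylor's formula, $g\leq\hat g+\varepsilon$ on $[0,\rho]$, where $\varepsilon=\frac13e^{-1/2}(\rho-1)^3$. Hence $\sum_nw_ng(z_n)\leq g(\bar z)+\varepsilon$, and
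\[
\Delta\leq2\varepsilon/g(\rho)=\tfrac23e^{(\rho^2-1)/2}(\rho-1)^3 .
\]
The inequality $\frac{\rho^2-1}{2}\leq3\ln\frac{\rho+1}{2}$ holds at $\rho=1$ and at $\rho=\sqrt2$. Its left side is convex and its right side concave, so it holds in between. Thus $\Delta\leq(\rho+1)^3(\rho-1)^3/12$, which proves \eqref{cubic}.

\emph{Step 2: summing mix losses.} We recall the argument of \cite[Lemma 2]{derooij2014}. Given a prior $p$ and loss vectors $x_t$ with partial sums $X_t$, let $G_t(b)=\mix_b(p,X_t)$. Then $G_t(b)\leq X_t^n+2b\ln(1/p_n)$ for all $n$, and $G_t$ is nondecreasing in $b$ by the power mean inequality. If $w_t^n\propto p_n\exp(-X_{t-1}^n/(2b_t))$, then $\mix_{b_t}(w_t,x_t)=G_t(b_t)-G_{t-1}(b_t)$. So for $0<b_\tau\leq\dots\leq b_\sigma$,
\begin{equation}\label{telescope}
\sum_{t=\tau}^{\sigma}\mix_{b_t}(w_t,x_t)\leq G_\sigma(b_\sigma)-G_{\tau-1}(b_\tau).
\end{equation}
Let $G_{i,t}$ denote $G_t$ for the uniform prior and $X_t^n=L_{i,t}^n$. Since $\theta_{i,t}\leq1$, we have $G_{i,T}(b)\leq\min_nL_T^n+kb$.

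\emph{Step 3: one level.} Let level $i$ be active in round $\sigma$. Write $\beta=2^i$ and $u=u_{i,\sigma}\in(\beta/2,\beta]$. As $m_{i,t}\leq u_{i,t}$, inequality \eqref{cubic} applies to the mean $y_{i,t}$ with no error term. Step 2, with the normalized prior $\pi$ and losses counted from round $\tau_i$, gives for $0\leq j\leq J$
\begin{equation}\label{merge}
\sum_{t=\tau_i}^{\sigma}\theta_{i,t}\ell_t(y_{i,t})\leq\sum_{t=\tau_i}^{\sigma}\theta_{i,t}\ell_t(y_{i,t}^j)+2u\ln\frac1{\pi_j}.
\end{equation}
Now fix $j\geq1$ and write $b_t=b_{i,t}^j$ and $m_t=m_{i,t}$. For $\tau_i\leq t\leq\sigma$ the thresholds $b_t$ are nondecreasing and lie in $[\beta/2,u]$, and $m_t\leq u\leq2b_t$. So \eqref{cubic} applies to $y_{i,t}^j$, with an error of at most
\[
\delta_t=\frac{(m_t-b_t)_+^3}{3\beta^2}=\frac1{\beta^2}\int_{b_t}^{u}(m_t-v)_+^2\,dv .
\]
Fix $v\in[\beta/2,u]$, and let $t^*$ be the last round in $[\tau_i,\sigma]$ with $b_t\leq v$, if there is one. The definition of $b_{t^*}$ gives $\sum_{t<t^*}(m_t-v)_+\leq4j\beta$. Also $(m_t-v)_+\leq u-v$ for all $t\leq\sigma$. Hence the sum of $(m_t-v)_+^2$ over the rounds in $[\tau_i,\sigma]$ with $b_t\leq v$ is at most $(u-v)(4j\beta+u-v)$. We integrate over $v$. The number $x=u-\beta/2$ satisfies $x\leq u/2\leq\beta/2$, so
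\[
\sum_{t=\tau_i}^{\sigma}\delta_t\leq\frac{2jx^2}{\beta}+\frac{x^3}{3\beta^2}\leq\Big(\frac j2+\frac1{24}\Big)u .
\]
Moreover,
\[
2\ln\tfrac1{\pi_j}+\tfrac j2+\tfrac1{24}=\big(2\ln2+\tfrac{13}{24}\big)+(j-1)\big(2\ln5+\tfrac12\big)\leq4j-2 .
\]
Together with \eqref{telescope} and \eqref{merge}, this yields for $1\leq j\leq J$
\begin{equation}\label{level}
\sum_{t=\tau_i}^{\sigma}\theta_{i,t}\ell_t(y_{i,t})\leq G_{i,\sigma}(b_{i,\sigma}^j)-G_{i,\tau_i-1}(2^{i-1})+(4j-2)u_{i,\sigma}.
\end{equation}

\emph{Step 4: the rounds before a level starts.} If $U_T=0$, then $R_T\leq h_T\leq M$ and we are done. Otherwise put $I=I_T$ and let $I-d\leq i\leq I$. Rounds with $U_t=0$ have $\theta_{i,t}=0$. The other rounds before $\tau_i$ split into consecutive blocks $[\tau_p,\sigma_p]$ on which $I_t$ takes a constant value $p<i$. On such a block $\overline{\gamma}_t=y_{p,t}$. For all $t\leq\sigma_p$ we have $U_t\leq2^p$, hence $\theta_{p,t}=\theta_{i,t}$ and $G_{p,t}=G_{i,t}$. So \eqref{level}, for level $p$ and $j=1$, gives
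\[
\sum_{t=\tau_p}^{\sigma_p}\theta_{i,t}h_t\leq G_{i,\sigma_p}(2^p)-G_{i,\tau_p-1}(2^{p-1})+2^{p+1}.
\]
For the first block the subtracted term is zero. If the next block has value $p'$, then $\tau_{p'}-1=\sigma_p$ and $2^{p'-1}\geq2^p$, so its subtracted term is at least $G_{i,\sigma_p}(2^p)$. Summing over the blocks gives
\[
\sum_{t<\tau_i}\theta_{i,t}h_t\leq G_{i,\tau_i-1}(2^{i-1})+2^{i+1}.
\]
Set $y_{i,t}=\overline{\gamma}_t$ for $t<\tau_i$, and let $H_i=\sum_{t=1}^T\theta_{i,t}\ell_t(y_{i,t})$. Adding \eqref{level} with $\sigma=T$, we get
\begin{equation}\label{whole}
H_i\leq\min_nL_T^n+kb_{i,T}^j+(4j-2)u_{i,T}+2^{i+1}.
\end{equation}

\emph{Step 5: descending through the levels.} We have $\overline{\gamma}_t=y_{I,t}$ for all $t$. Since $h_t\leq M_t$, it follows that $\sum_th_t\leq H_I+\sum_t(M_t-m_{I,t})$. Let $I-d<p\leq I$. Before round $\tau_p$ both $y_{p,t}$ and $y_{p-1,t}$ equal $\overline{\gamma}_t$. For the later rounds we use \eqref{merge} with $j=0$, noting that $\ln\frac83<1$. This gives
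\[
H_p\leq\sum_t\theta_{p,t}\ell_t(y_{p-1,t})+2u_{p,T}\leq H_{p-1}+\sum_t(m_{p,t}-m_{p-1,t})+2u_{p,T}.
\]
We chain these inequalities from $p=I$ down to $p=i+1$ and apply \eqref{whole}. Since $2^i+\sum_{p=i}^Iu_{p,T}=2^I+U_T\leq3M$, we obtain, for all $I-d\leq i\leq I$ and $1\leq j\leq J$,
\begin{equation}\label{oracle}
R_T\leq kb_{i,T}^j+4(j-1)2^i+\sum_t(M_t-m_{i,t})+6M .
\end{equation}

\emph{Step 6: choosing $i$ and $j$.} Let $b^*=M_{(\lceil k\rceil)}$ and $b=\max(b^*,2^{I-d-1})$. As $k>1$, we have $b^*\leq M_{(2)}\leq U_T\leq2^I$. So there is an $i\in[I-d,I]$ with $2^{i-1}\leq b\leq2^i$. Fewer than $k$ rounds have $M_t>b$, hence
\[
A:=\sum_t(m_{i,t}-b)_+\leq k2^{i-1}\leq4J\cdot2^i .
\]
Let $j\geq1$ be the least integer with $A\leq4j\cdot2^i$. Then $j\leq J$, $b_{i,T}^j\leq b$ and $4(j-1)2^i\leq A$. Furthermore,
\begin{align*}
A+\sum_t(M_t-m_{i,t})&=\sum_t\big(M_t-\min(M_t,U_t,b)\big)\\
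&=\sum_t(M_t-b)_++\sum_t\big(\min(U_{t+1},b)-\min(U_t,b)\big),
\end{align*}
and the last sum is at most $b$. So \eqref{oracle} gives $R_T\leq(k+1)b+\sum_t(M_t-b)_++6M$. If $b=b^*$, the right side equals $S_k(\mathbf{M})+b^*+6M$ by \eqref{top}. If $b>b^*$, then $(k+1)b\leq2^{I-1}\leq M$ and $\sum_t(M_t-b)_+\leq S_k(\mathbf{M})$. In both cases $R_T\leq S_k(\mathbf{M})+7M$.
\end{proof}

We turn to lower bounds. Let $C_N$ be the infimum of the constants $C$ for which some deterministic strategy always guarantees $R_T\leq CM$. Theorem~\ref{main} and part (a) below give
\[
2\ln N+\tfrac1{4000}\leq C_N\leq2\ln N+7\qquad\text{for all }N\geq2 .
\]
A player who is told $M$ can guarantee $2M\ln N$. So the guarantee without this knowledge is worse by an additive term of exact order $M$, uniformly in $N$.

\begin{theorem}\label{lower}
Let $\mathbb{H}=\mathbb{R}$ and $N\geq2$. Consider deterministic strategies, which may depend on $T$.

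(a) If $T$ is large enough in terms of $N$, then for every strategy there are predictions and outcomes with $M>0$ and $R_T>(2\ln N+\frac1{4000})M$.

(b) For every $\mathbf{a}\in[0,\infty)^T$ and every strategy, even one depending on $\mathbf{a}$, there are predictions and outcomes with $\mathbf{M}=\mathbf{a}$ and
\[
R_T\geq\tfrac13S_{\lfloor\log_2N\rfloor}(\mathbf{M})\geq\tfrac1{30}\big(S_{2\ln N}(\mathbf{M})+7M\big).
\]
\end{theorem}
\begin{proof}
(a) Suppose that after some opening rounds the regret to expert $n$ is $r^n$. Fix $b,\varepsilon>0$ and a probability vector $q$ with entropy $\Ent(q)$. We first show that the game can be continued, with all experts' losses at most $b$, so that
\begin{equation}\label{continue}
R_T\geq\sum_nq_nr^n+2b\Ent(q)-\varepsilon ,
\end{equation}
provided the number of remaining rounds is large in terms of $N,b,q,\varepsilon$. The argument is a discrete form of the classical relation between information and quadratic error \cite{duncan1970}.

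Take $0<\delta<\sqrt b/2$ and $c=\sqrt b-\delta$. In the remaining rounds, expert $n$ predicts $\delta$ if $t\equiv n\pmod N$, and $0$ otherwise. Draw an index $\nu$ from $q$. Given $\nu$, draw independent outcomes $\omega_t\in\{-c,c\}$ with means $x_t=\gamma_t^\nu$. All experts' losses are then at most $b$. Let $\bar x_t$ be the conditional mean of $x_t$ given the past outcomes. Then
\[
\mathbb{E}(h_t-l_t^\nu)=\mathbb{E}(\overline{\gamma}_t-x_t)^2\geq\mathbb{E}(x_t-\bar x_t)^2 .
\]
Consider the Kullback--Leibler divergence of the law on $\{-c,c\}$ with mean $x$ from the law with mean $\bar x$, where $x,\bar x\in[0,\delta]$. As a function of $x$, it vanishes together with its derivative at $\bar x$, and its second derivative is $1/(c^2-x^2)$. It is therefore at most $(x-\bar x)^2/(2(c^2-\delta^2))$. In terms of mutual information, this gives
\[
\mathbb{E}(h_t-l_t^\nu)\geq2(c^2-\delta^2)\,\mathrm{I}(\nu;\omega_t\mid\omega_1,\dots,\omega_{t-1}).
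\]
By the chain rule, $\mathbb{E}R_T\geq\sum_nq_nr^n+2(c^2-\delta^2)\,\mathrm{I}(\nu;\omega_1,\dots,\omega_T)$. The averages of the outcomes over the residue classes modulo $N$ identify $\nu$ with probability tending to $1$ as $T\to\infty$. By Fano's inequality the information tends to $\Ent(q)$. Taking $\delta$ small and then $T$ large, we obtain \eqref{continue} for some realization.

We now give an opening of two rounds. Let $z_n=1$ for $\lfloor N/2\rfloor$ experts, $z_n=-1$ for as many others, and $z_n=0$ for the remaining expert if $N$ is odd. Put $v=\frac1N\sum_nz_n^2\geq\frac23$ and $\alpha=\frac1{20}$. In both rounds expert $n$ predicts $\alpha z_n$, so that
\[
h_t-l_t^n\geq-2\omega_t\overline{\gamma}_t+2\alpha\omega_tz_n-\alpha^2z_n^2 .
\]
Choose $\omega_1=\pm1$ with $\omega_1\overline{\gamma}_1\leq0$. After reflecting the line if necessary, we may assume $\omega_1=1$. The second outcome depends on $\overline{\gamma}_2$.

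If $\overline{\gamma}_2\leq\frac23v\alpha^2$, take $\omega_2=1$, $b=(1+\alpha)^2$ and $q_n=(1+2\alpha z_n)/N$. Then $\sum_nq_nr^n\geq(-\frac43+8-2)v\alpha^2=\frac{14}3v\alpha^2$. Also
\[
2b\big(\ln N-\Ent(q)\big)=2bv\sum_{s\geq1}\frac{(2\alpha)^{2s}}{2s(2s-1)}\leq\frac{4bv\alpha^2}{1-4\alpha^2}\leq\frac92v\alpha^2 .
\]
So $\sum_nq_nr^n+2b\Ent(q)$ exceeds $2b\ln N$ by at least $\frac16v\alpha^2\geq\frac1{3600}>\frac b{4000}$.

If $\overline{\gamma}_2>\frac23v\alpha^2$, take $\omega_2=-3$, $b=(3+\alpha)^2$ and $q$ uniform. Then $\Ent(q)=\ln N$ and $\sum_nq_nr^n\geq6\overline{\gamma}_2-2v\alpha^2\geq2v\alpha^2\geq\frac1{300}>\frac b{4000}$.

In both cases the whole game has $M=b$, and \eqref{continue} with a small $\varepsilon$ proves (a).

(b) Let $K=\lfloor\log_2N\rfloor$, and mark $\min(K,T)$ rounds with the largest $a_t$. In the marked rounds the experts predict $\pm\frac13\sqrt{a_t}$, in such a way that every sequence of signs is followed by some expert. The outcome is $\omega_t=\pm\frac23\sqrt{a_t}$, with $\omega_t\overline{\gamma}_t\leq0$. Then $M_t=a_t$ and $h_t\geq\frac49a_t$, while one expert loses exactly $\frac19a_t$ in every marked round. In the other rounds all experts predict $0$, and $\omega_t=\pm\sqrt{a_t}$ with $\omega_t\overline{\gamma}_t\leq0$, so $h_t\geq l_t^n=a_t$. This proves the first inequality. The second follows from $2\ln N\leq3K$, $S_{3K}(\mathbf{M})\leq3S_K(\mathbf{M})$ and $M\leq S_K(\mathbf{M})$.
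\end{proof}

A single erratic expert can make every $M_t$ large. Our last result is insensitive to this. Let the player fix any rule that selects a centre $c_t\in\mathbb{H}$ before $\omega_t$ is revealed, and put $Y_t=\|\omega_t-c_t\|^2$ and $\mathbf{Y}=(Y_1,\dots,Y_T)$. We project onto a ball, as in \cite{gerchinovitz2013,mayo2022}. Its radius is an order statistic of the past, as in the top-$k$ filter of \cite{vanerven2021}, and the weighted mean is replaced by a fixed point, as in defensive forecasting \cite{chernov2010}.

\begin{theorem}\label{centres}
For every rule $c_t$ and every integer $K\geq1$ there is a strategy, using no bound on the predictions or outcomes, with
\[
R_T\leq2Y_{(K)}\ln N+2S_K(\mathbf{Y}).
\]
In particular, one strategy guarantees $R_T\leq2(\ln N+1)\max_t\|\omega_t\|^2$. Another guarantees $R_T\leq36\,S_{\lceil\ln N\rceil}(\mu_1,\dots,\mu_T)$, where $\mu_t$ is the $(\lfloor N/2\rfloor+1)$-th smallest of $l_t^1,\dots,l_t^N$.
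\end{theorem}
\begin{proof}
Let $D$ be a closed ball of radius $\sqrt b>0$, let $x_1,\dots,x_N\in D$, and let $w$ be a probability vector. We first find $\gamma\in D$ such that
\begin{equation}\label{ball}
\|\omega-\gamma\|^2\leq\mix_b\big(w,(\|\omega-x_n\|^2)_n\big)\quad\text{for all }\omega\in D .
\end{equation}
For $\mathbb{H}=\mathbb{R}$ this is the classical mixability of the quadratic loss \cite{vovk1998}. Fix $\gamma\in D$ and put $v_n=x_n-\gamma$. As $\omega$ ranges over $D$, the number $\xi_n=\langle\omega-\gamma,v_n\rangle/b$ ranges over an interval of length $2\|v_n\|/\sqrt b$ that contains $0$. On this interval the exponential lies below its chord. The slope of the chord is positive and continuous in $\gamma$, if we take it to be $1$ when $v_n=0$. The value of the chord at $0$ is $\mathbb{E}e^Z$ for a centred variable $Z$ supported on the endpoints, which is at most $e^{\|v_n\|^2/(2b)}$ by Hoeffding's lemma. Hence
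\[
\exp\frac{\|\omega-\gamma\|^2-\|\omega-x_n\|^2}{2b}=e^{\xi_n-\|v_n\|^2/(2b)}\leq1+\lambda_n(\gamma)\langle\omega-\gamma,v_n\rangle
\]
with $\lambda_n$ positive and continuous. By Brouwer's theorem, the map $\gamma\mapsto\sum_nw_n\lambda_n(\gamma)x_n/\sum_nw_n\lambda_n(\gamma)$ has a fixed point in the convex hull of the $x_n$. At that point $\sum_nw_n\lambda_n(\gamma)v_n=0$, and averaging the last display with the weights $w_n$ gives \eqref{ball}.

Let $b_t$ be the $K$-th largest of $Y_1,\dots,Y_{t-1}$, with $b_t=0$ for $t\leq K$. This sequence is nondecreasing and at most $Y_{(K)}$. Let $D_t$ be the ball of radius $\sqrt{b_t}$ around $c_t$, and let $P_t$ be the projection onto it. Put $\tilde l_t^n=\|P_t\omega_t-P_t\gamma_t^n\|^2\leq l_t^n$ and $\tilde h_t=\|P_t\omega_t-\overline{\gamma}_t\|^2$. While $b_t=0$, the player predicts $c_t$, and $\tilde h_t=\tilde l_t^n=0$. Afterwards the player predicts the point given by \eqref{ball} for $D_t$, $x_n=P_t\gamma_t^n$ and $w_n\propto\exp(-\sum_{s<t}\tilde l_s^n/(2b_t))$. By \eqref{telescope},
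\[
\sum_t\tilde h_t\leq\min_nL_T^n+2Y_{(K)}\ln N .
\]
If $Y_t\leq b_t$, then $h_t=\tilde h_t$. Otherwise let $e_t=(\omega_t-c_t)/\sqrt{Y_t}$. Since $\|\overline{\gamma}_t-c_t\|\leq\sqrt{b_t}$,
\[
h_t-\tilde h_t=Y_t-b_t-2\big(\sqrt{Y_t}-\sqrt{b_t}\big)\langle e_t,\overline{\gamma}_t-c_t\rangle\leq2(Y_t-b_t).
\]
Round $t$ increases the sum of the $K$ largest values $Y_s$ by exactly $(Y_t-b_t)_+$. So $\sum_t(Y_t-b_t)_+=S_K(\mathbf{Y})$, and the general bound follows.

The first special case is $c_t=0$ and $K=1$. For the second we use the median rule of Nemirovski and Yudin \cite{nemirovski1983}. Among the closed balls that are centred at some $\gamma_t^n$ and contain the predictions of more than half of the experts, take a smallest one, and let $c_t$ be its centre. More than half of the predictions lie within $\sqrt{\mu_t}$ of $\omega_t$. Therefore the chosen ball has radius at most $2\sqrt{\mu_t}$ and contains one of these predictions, so $Y_t\leq9\mu_t$. With $K=\lceil\ln N\rceil$ the general bound is at most $4S_K(\mathbf{Y})\leq36\,S_K(\mu_1,\dots,\mu_T)$.
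\end{proof}

\end{document}
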